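# Accelerated Exponentiated Gradient Algorithms for Data in a Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Online exponentiated gradient (EG) algorithms train structured models by updating one example at a time. Their proven advantage over batch methods relies on sampling the examples at random. This paper describes a deterministic EG algorithm that cycles through the $n$ examples in one fixed order, with one marginal inference call per visit. For both max-margin and log-linear models, its dual error after $T$ passes is $O(1/T^2)$ for every order, with a constant given by an explicit multiscale norm. If the data is shuffled once, the number of passes is within logarithmic factors of the optimal bound for max-margin learning with random access, and about $\sqrt n$ times smaller than the accelerated batch bound. We prove nearly matching lower bounds for linear-span algorithms. The same construction gives a resolvent splitting method with the same $\sqrt n$ gain for arbitrary maximal monotone operators.

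## 1. Introduction

Conditional random fields (Lafferty et al., 2001) and max-margin Markov networks (Taskar et al., 2003) are trained by solving convex problems in which the expensive step is inference on a training example. Globerson, Koo, Carreras and Collins (2007) proposed to cycle through the examples, applying an EG update to the dual variables of each. They found this much faster than batch optimization. They proved that it converges, and asked whether it has a $1/T$ rate.

Behind that question is a more basic one: can an algorithm that only cycles through its data have the advantage of an online method? Later work obtained the advantage by changing the access pattern. If an example is drawn at random at each step, the bound for EG improves on the batch bound by a factor of $n$ (Collins et al., 2008), and accelerated methods need $\sqrt n$ times fewer passes than their batch counterparts. Some randomness is necessary, because no deterministic method has this advantage on general finite sums in the worst case (Woodworth & Srebro, 2016).

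The natural compromise is to shuffle the data once. The difficulty is that, after the first pass, the iterates depend on the whole order, so the next example is no longer a random sample.

We avoid this difficulty with an algorithm whose analysis is deterministic. The order enters its error bound through a single number, a norm of the sequence of feature expectations *at the optimum*. The optimum does not depend on the order, so this number is easy to bound for a shuffled data set. The algorithm keeps averages of recent weight vectors at $\log_2 n$ time scales, and this choice is what makes the norm small.

Table 1 compares the resulting rate with earlier ones.

| Method | Access to data | Error after $T$ passes |
|---|---|---|
| Batch EG | any order | $n^2a\log\lvert\mathcal Y\rvert/T$ |
| Online EG | random sampling | $na\log\lvert\mathcal Y\rvert/T$ |
| Accelerated batch | any order | $n^2a\log\lvert\mathcal Y\rvert/T^2$ |
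| Accelerated online | random sampling | $na\log\lvert\mathcal Y\rvert/T^2$ |
| **This paper** | **one fixed random order** | $na\log n\,\log(n\lvert\mathcal Y\rvert)/T^2$ |
| Lower bound (Theorem 4) | any access pattern | $na/T^2$ |

*Table 1.* Bounds for max-margin learning, omitting constants and terms due to the initial error. Here $\mathcal Y$ is the label set and $a=|A|_\infty$ is defined in Section 2. Sources are given in Section 6.

The single-order guarantee concerns the dual objective, as in the work of Globerson et al., and the distance to the optimal weights. With logarithmically many shuffles we also obtain the same rate for the primal objective, and an accelerated linear rate for log-linear models.

## 2. Primal and Dual Problems

We are given examples $(x_i,y_i)$ for $i=1,\ldots,n$, with $n\ge2$, a finite label set $\mathcal Y$, features $\boldsymbol\phi(x,y)\in\mathbb R^d$, and a regularization constant $C>0$. Examples are numbered in the order in which they are visited. Define

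$$\boldsymbol\psi_{i,y}=\boldsymbol\phi(x_i,y_i)-\boldsymbol\phi(x_i,y),\qquad R=\max_{i,y}\|\boldsymbol\psi_{i,y}\|>0,\qquad |A|_\infty=R^2/C .$$

Let $\Delta$ be the simplex over $\mathcal Y$. For $\boldsymbol\alpha\in\Delta^n$, write $\Psi_i\boldsymbol\alpha_i=\sum_y\alpha_{i,y}\boldsymbol\psi_{i,y}$. We use $\Psi\boldsymbol\alpha$ for the sequence of these $n$ vectors, and $\mathbf w(\boldsymbol\alpha)$ for their sum.

The dual problem is to minimize over $\Delta^n$ the function

$$Q(\boldsymbol\alpha)=\sum_i h_i(\boldsymbol\alpha_i)+\frac1{2C}\|\mathbf w(\boldsymbol\alpha)\|^2,\qquad h_i(\boldsymbol\alpha_i)=\sum_y\big(b_{i,y}\alpha_{i,y}+\tau\alpha_{i,y}\log\alpha_{i,y}\big).$$

Log-linear models have $\tau=1$ and $b=0$. Max-margin models have $\tau=0$, and $-b_{i,y}$ is the loss of label $y$. Our analysis allows any $b$ and either value of $\tau$.

The Lagrangian is

$$L(\mathbf w,\boldsymbol\alpha)=\frac C2\|\mathbf w\|^2-\mathbf w\cdot\mathbf w(\boldsymbol\alpha)-\sum_ih_i(\boldsymbol\alpha_i)=\frac C2\Big\|\mathbf w-\frac{\mathbf w(\boldsymbol\alpha)}C\Big\|^2-Q(\boldsymbol\alpha).$$

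The primal objective is $P(\mathbf w)=\max_{\boldsymbol\alpha}L(\mathbf w,\boldsymbol\alpha)$. It equals $\frac C2\|\mathbf w\|^2$ plus $n$ convex $R$-Lipschitz losses, which are the log losses or the structured hinge losses.

Fix a saddle point $(\mathbf w^*,\boldsymbol\alpha^*)$. If $\boldsymbol\alpha^*$ is not unique, choose it before the data is shuffled. Since $L(\mathbf w^*,\boldsymbol\alpha)\le L(\mathbf w^*,\boldsymbol\alpha^*)=-Q(\boldsymbol\alpha^*)$, dual accuracy implies accuracy of the weights:

$$\frac C2\Big\|\frac{\mathbf w(\boldsymbol\alpha)}C-\mathbf w^*\Big\|^2\le Q(\boldsymbol\alpha)-Q(\boldsymbol\alpha^*).\tag{1}$$

## 3. A Multiscale EG Algorithm

Let $J=\lceil\log_2n\rceil$. For $j=0,\ldots,J$, cut $1,\ldots,n$ into consecutive *level-$j$ blocks* of length $2^j$, the last of which may be shorter. Let $\omega_{i,j}$ be the reciprocal of the length of the level-$j$ block containing $i$.

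For a sequence $\mathbf u=(\mathbf u_1,\ldots,\mathbf u_n)$ of vectors, let $\bar{\mathbf u}$ be its mean, and let $\|\mathbf u\|^2=\sum_i\|\mathbf u_i\|^2$. Let $\Pi_j\mathbf u$ be the sequence obtained by replacing each entry with the mean of its level-$j$ block. The operators

$$H_j=\Pi_{j-1}-\Pi_j,\qquad j=1,\ldots,J,$$

are mutually orthogonal projections. Their sum is the projection onto sequences that sum to zero. All sums over $j$ below run from $1$ to $J$.

Figure 1 gives the algorithm, which we call MSEG.

---

**Inputs:** Examples in a fixed order, constant $C$.

**Initialization:** Choose $\boldsymbol\alpha^1$ in the interior of $\Delta^n$, a vector $\mathbf z^1$, and offsets $\mathbf v^1_1,\ldots,\mathbf v^1_n$ that sum to zero. The default is $\boldsymbol\alpha^1$ uniform, $\mathbf z^1=0$ and $\mathbf v^1=0$.

**Algorithm:** For $t=1,\ldots,T$:

- Set $c_t=\frac{tC}{3J}$, $\eta_t=\frac t{6J|A|_\infty}$, and $\mathbf r_1=\cdots=\mathbf r_J=\mathbf z^t$.
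- For $i=1,\ldots,n$:
  1. Set $\gamma_{t,i}=\big(c_t\sum_j\omega_{i,j}+C/n\big)^{-1}$ and $\mathbf p=\gamma_{t,i}\big(c_t\sum_j\omega_{i,j}\mathbf r_j-\mathbf v_i^t\big)$.
  2. With $\hat{\mathbf u}=\mathbf p+\gamma_{t,i}\Psi_i\boldsymbol\alpha_i^t$, update
  $$\alpha^{t+1}_{i,y}\propto\Big(\alpha^t_{i,y}\,e^{-\eta_t(b_{i,y}+\hat{\mathbf u}\cdot\boldsymbol\psi_{i,y})}\Big)^{1/(1+\tau\eta_t)},\qquad \mathbf g_i^t=\Psi_i\boldsymbol\alpha_i^{t+1}.$$
  3. Set $\mathbf u_i^t=\mathbf p+\gamma_{t,i}\mathbf g_i^t$.
  4. For each $j$ such that $i$ ends a level-$j$ block, set $\mathbf r_j$ to the mean of $\mathbf u^t$ over that block.
- Set
$$\mathbf v^{t+1}=\mathbf v^t+2c_t\sum_j2^{-j}H_j\mathbf u^t,\qquad \mathbf z^{t+1}=\frac{c_t\sum_j\mathbf r_j+C\bar{\mathbf u}^t}{Jc_t+C}.$$

**Output:** Weights $\mathbf z^{T+1}$ and dual variables $\bar{\boldsymbol\alpha}^T=\frac2{T(T+1)}\sum_{t=1}^Tt\,\boldsymbol\alpha^{t+1}$.

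*Figure 1.* The MSEG algorithm.

---

Step 2 is the usual EG update, except that a local weight vector $\hat{\mathbf u}$ replaces $\mathbf w(\boldsymbol\alpha)/C$. This vector is drawn toward the mean $\mathbf r_j$ of the preceding block at every level. The offsets $\mathbf v_i$ learn how the optimal feature expectation of each example differs from the average. They always sum to zero.

## 4. Convergence Results

### 4.1. Measuring the Quality of an Order

For a sequence $\mathbf g$ of $n$ vectors, define

$$V(\mathbf g)=\sum_j2^j\|H_j\mathbf g\|^2 .$$

Adding the same vector to every entry does not change $V$. When $n$ is a power of two, $V(\mathbf g)$ is the sum, over all blocks, of the squared distance between the totals of the two halves of the block. It is large when similar examples are grouped together.

**Lemma 1** *Let $S=\sum_i\|\mathbf g_i-\bar{\mathbf g}\|^2$. In every order, $V(\mathbf g)\le2nS$. In a uniformly random order, $\mathbb E\,V(\mathbf g)\le2JS$.*

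**Proof:** The first claim follows from $2^J\le2n$.

For the second, we may assume $\bar{\mathbf g}=0$. The expected Gram matrix of the shuffled vectors is then $\frac S{n-1}(I-\frac1n\mathbf 1\mathbf 1^T)$. Hence $\mathbb E\|H_j\mathbf g\|^2=\frac S{n-1}\operatorname{rank}H_j$, where $H_j$ is viewed as an $n\times n$ matrix. This rank is at most $\lceil n/2^{j-1}\rceil-1\le(n-1)/2^{j-1}$, so each level contributes at most $2S$. □

The lemma explains why we use every scale. Coupling each example only to the global mean, as in consensus methods, leads to the quantity $nS$ in place of $V$. Coupling it only to its predecessor leads to the sum of squared prefix sums, which is also of order $nS$ for a random order. Using all scales costs one factor of $J$ in the analysis and replaces $nS$ by $2JS$.

We will also use the KL divergence $D[\boldsymbol\beta_i\|\boldsymbol\alpha_i]$, its sum over examples $D[\boldsymbol\beta\|\boldsymbol\alpha]$, and the quantity $M_i[\boldsymbol\beta_i\|\boldsymbol\alpha_i]=\frac12\|\Psi_i(\boldsymbol\beta_i-\boldsymbol\alpha_i)\|^2$. As in Globerson et al. (2007), Pinsker's inequality gives

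$$M_i[\boldsymbol\beta_i\|\boldsymbol\alpha_i]\le R^2D[\boldsymbol\beta_i\|\boldsymbol\alpha_i].\tag{2}$$

### 4.2. Inequalities that Hold in Every Order

Our main lemma does not depend on how Step 2 chooses the vectors $\mathbf g_i^t$.

**Lemma 2** *Run the algorithm in Fig. 1 with arbitrary vectors $\mathbf g_i^t$. For any $\mathbf w$, and any sequence $\mathbf v$ that sums to zero,*

$$\sum_{t=1}^Tt\Big[\frac C2\big(\|\bar{\mathbf u}^t\|^2-\|\mathbf w\|^2\big)-\sum_i(\mathbf g_i^t-\mathbf v_i)\cdot(\mathbf u_i^t-\mathbf w)\Big]+\frac{C(T+1)^2}6\|\mathbf z^{T+1}-\mathbf w\|^2\le\frac C6\|\mathbf z^1-\mathbf w\|^2+\frac{3J}{4C}V(\mathbf v-\mathbf v^1).$$

The proof is in App. A. The next lemma accounts for the EG step.

**Lemma 3** *For every $i$ and every $\boldsymbol\beta_i\in\Delta$, the MSEG iterates satisfy*

$$\sum_{t=1}^Tt\Big[\mathbf u_i^t\cdot\Psi_i(\boldsymbol\alpha_i^{t+1}-\boldsymbol\beta_i)+h_i(\boldsymbol\alpha_i^{t+1})-h_i(\boldsymbol\beta_i)+\tau D[\boldsymbol\beta_i\|\boldsymbol\alpha_i^{t+1}]\Big]\le6J|A|_\infty D[\boldsymbol\beta_i\|\boldsymbol\alpha_i^1].$$

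**Proof:** Drop the index $i$, and write $\boldsymbol\alpha,\boldsymbol\alpha'$ for $\boldsymbol\alpha^t,\boldsymbol\alpha^{t+1}$. Step 2 minimizes

$$F(\boldsymbol\beta)=\hat{\mathbf u}\cdot\Psi\boldsymbol\beta+h(\boldsymbol\beta)+D[\boldsymbol\beta\|\boldsymbol\alpha]/\eta_t .$$

This is a linear function plus a multiple of the negative entropy, so

$$F(\boldsymbol\beta)-F(\boldsymbol\alpha')=(\tau+1/\eta_t)D[\boldsymbol\beta\|\boldsymbol\alpha'].$$

Also $\mathbf u^t-\hat{\mathbf u}=\gamma_t\Psi(\boldsymbol\alpha'-\boldsymbol\alpha)$, and therefore

$$(\mathbf u^t-\hat{\mathbf u})\cdot\Psi(\boldsymbol\alpha'-\boldsymbol\beta)=\gamma_t\big(M[\boldsymbol\alpha'\|\boldsymbol\alpha]+M[\boldsymbol\beta\|\boldsymbol\alpha']-M[\boldsymbol\beta\|\boldsymbol\alpha]\big).$$

Define $E_t=6J|A|_\infty D-t\gamma_tM$. The two identities show that term $t$ of the sum equals

$$E_t[\boldsymbol\beta\|\boldsymbol\alpha]-E_t[\boldsymbol\beta\|\boldsymbol\alpha']-E_t[\boldsymbol\alpha'\|\boldsymbol\alpha].$$

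The number $t\gamma_t$ increases with $t$, and it is at most $6J/C$ because $\omega_{i,1}\ge\frac12$. By Eq. 2, we have $E_t\ge E_{t+1}\ge0$. The sum therefore telescopes to at most $E_1[\boldsymbol\beta\|\boldsymbol\alpha^1]\le6J|A|_\infty D[\boldsymbol\beta\|\boldsymbol\alpha^1]$. □

To combine the lemmas, take any $\boldsymbol\beta\in\Delta^n$ and set $\mathbf v_i=\Psi_i\boldsymbol\beta_i-\mathbf w(\boldsymbol\beta)/n$. Then

$$\sum_i(\mathbf g_i^t-\mathbf v_i)\cdot(\mathbf u_i^t-\mathbf w)=\sum_i\mathbf u_i^t\cdot\Psi_i(\boldsymbol\alpha_i^{t+1}-\boldsymbol\beta_i)+\bar{\mathbf u}^t\cdot\mathbf w(\boldsymbol\beta)-\mathbf w\cdot\mathbf w(\boldsymbol\alpha^{t+1}).$$

Adding Lemma 3, for all $i$, to Lemma 2 cancels the first term on the right. For every $\mathbf w$ and $\boldsymbol\beta$ we obtain

$$\sum_{t=1}^Tt\Big[L(\bar{\mathbf u}^t,\boldsymbol\beta)-L(\mathbf w,\boldsymbol\alpha^{t+1})+\tau D[\boldsymbol\beta\|\boldsymbol\alpha^{t+1}]\Big]+\frac{C(T+1)^2}6\|\mathbf z^{T+1}-\mathbf w\|^2\le\frac C6\|\mathbf z^1-\mathbf w\|^2+\Gamma(\boldsymbol\beta),\tag{3}$$

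where

$$\Gamma(\boldsymbol\beta)=\frac{3J}{4C}V(\Psi\boldsymbol\beta-\mathbf v^1)+6J|A|_\infty D[\boldsymbol\beta\|\boldsymbol\alpha^1].$$

At $(\mathbf w,\boldsymbol\beta)=(\mathbf w^*,\boldsymbol\alpha^*)$, each difference of Lagrangians is nonnegative. Hence

$$\|\mathbf z^{T+1}-\mathbf w^*\|^2\le\frac{\|\mathbf z^1-\mathbf w^*\|^2+6\Gamma(\boldsymbol\alpha^*)/C}{(T+1)^2}.\tag{4}$$

### 4.3. Convergence Rate for a Fixed Order

**Theorem 1** *Run MSEG with the default initialization. For every order of the examples and every $T\ge2$,*

$$Q(\bar{\boldsymbol\alpha}^T)-Q(\boldsymbol\alpha^*)\le\frac1{T^2}\Big(C\|\mathbf w^*\|^2+\frac{3J}{2C}V(\Psi\boldsymbol\alpha^*)+12J|A|_\infty D[\boldsymbol\alpha^*\|\boldsymbol\alpha^1]\Big).$$

*If the order is drawn uniformly at random once and used in every pass, then*

$$\mathbb E\Big[\sup_{T\ge2}T^2\big(Q(\bar{\boldsymbol\alpha}^T)-Q(\boldsymbol\alpha^*)\big)\Big]\le C\|\mathbf w^*\|^2+3n|A|_\infty J\big(J+4\log|\mathcal Y|\big).$$

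**Proof:** Let $\epsilon=Q(\bar{\boldsymbol\alpha}^T)-Q(\boldsymbol\alpha^*)$. Apply Eq. 3 with $\boldsymbol\beta=\boldsymbol\alpha^*$ and $\mathbf w=\mathbf w(\bar{\boldsymbol\alpha}^T)/C$. We have $L(\bar{\mathbf u}^t,\boldsymbol\alpha^*)\ge-Q(\boldsymbol\alpha^*)$ and $L(\mathbf w,\bar{\boldsymbol\alpha}^T)=-Q(\bar{\boldsymbol\alpha}^T)$. Since $L$ is concave in its second argument,

$$\frac{T(T+1)}2\,\epsilon\le\frac C6\|\mathbf w\|^2+\Gamma(\boldsymbol\alpha^*)\le\frac C3\|\mathbf w^*\|^2+\frac23\epsilon+\Gamma(\boldsymbol\alpha^*),$$

where the last step uses Eq. 1. For $T\ge2$ we have $\frac{T(T+1)}2-\frac23\ge\frac{T^2}2$, which proves the first claim.

Shuffling only permutes the vectors $\Psi_i\boldsymbol\alpha_i^*$, each of which has norm at most $R$. Lemma 1 gives $\mathbb E\,V(\Psi\boldsymbol\alpha^*)\le2JnR^2$. Together with $D[\boldsymbol\alpha^*\|\boldsymbol\alpha^1]\le n\log|\mathcal Y|$, this proves the second claim. □

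The algorithm does not need to know $V$ or $T$. Independent, identically distributed examples are already in random order, so they need no shuffle. Even in the worst order, Lemma 1 shows that the bound is within a factor $O(J)$ of the accelerated batch bound.

### 4.4. Other Losses and Monotone Operators

Lemma 2 also applies outside structured prediction. Let $F_1,\ldots,F_n$ be maximal monotone operators on a Hilbert space, such as subdifferentials of convex losses or normal cones of constraints. Suppose that $\mathbf w^*$ solves

$$0\in\sum_iF_i(\mathbf w)+C\mathbf w .$$

Fix vectors $\mathbf g_i^*\in-F_i(\mathbf w^*)$ with sum $C\mathbf w^*$. Replace Step 2 by one resolvent evaluation, so that $\mathbf u_i^t=(I+\gamma_{t,i}F_i)^{-1}\mathbf p$ and $\mathbf g_i^t=(\mathbf u_i^t-\mathbf p)/\gamma_{t,i}$.

**Theorem 2** *Start from $\mathbf z^1=0$ and $\mathbf v^1=0$. In every order,*

$$\|\mathbf z^{T+1}-\mathbf w^*\|^2\le\frac1{(T+1)^2}\Big(\|\mathbf w^*\|^2+\frac{9J}{2C^2}V(\mathbf g^*)\Big).$$

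*Let $\mu=C/n$ and $\sigma^2=\frac1n\sum_i\|\mathbf g_i^*-\bar{\mathbf g}^*\|^2$. After a single shuffle,*

$$\mathbb E\|\mathbf z^{T+1}-\mathbf w^*\|^2\le\frac1{(T+1)^2}\Big(\|\mathbf w^*\|^2+\frac{9J^2\sigma^2}{n\mu^2}\Big).$$

**Proof:** Apply Lemma 2 with $\mathbf w=\mathbf w^*$ and $\mathbf v_i=\mathbf g_i^*-\mu\mathbf w^*$. Since $-\mathbf g_i^t\in F_i(\mathbf u_i^t)$, monotonicity gives $(\mathbf g_i^t-\mathbf g_i^*)\cdot(\mathbf u_i^t-\mathbf w^*)\le0$. Each bracket in Lemma 2 is thus at least $\frac C2\|\bar{\mathbf u}^t-\mathbf w^*\|^2\ge0$. This proves the first bound, and Lemma 1 gives the second. □

No smoothness, Lipschitz or dimension assumption is needed.

### 4.5. Primal and Linear Rates with Few Shuffles

To bound the primal objective using Eq. 3, we would take $\boldsymbol\beta$ to be the best response to the output. That choice depends on the order, so only the worst-case part of Lemma 1 applies. A few independent shuffles remove this obstacle.

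**Theorem 3** *MSEG can be run in stages, with one independent shuffle per stage, to give the following guarantees.*

*(a) Let $T\ge1$ and $S=\lceil\log_2(nT^2)\rceil$. Using $S+1$ stages and at most $7T+2(S+1)$ passes in total, the output $\mathbf z$ satisfies*

$$\mathbb E\,P(\mathbf z)-P(\mathbf w^*)\le\frac5{T^2}\Big(C\|\mathbf w^*\|^2+9n|A|_\infty J(J+4\log|\mathcal Y|)\Big).$$

*(b) For log-linear models, after $k$ stages of $\lceil6J\sqrt{|A|_\infty}\rceil$ passes each,*

$$\mathbb E\,P(\mathbf z)-P(\mathbf w^*)\le\tfrac32\,2^{-k}\,(1+n|A|_\infty)\big(n\log|\mathcal Y|+C\|\mathbf w^*\|^2\big).$$

The stages are specified, and the theorem is proved, in App. B.

### 4.6. Lower Bounds

An *inference call* specifies an example $i$, a vector $\mathbf w$ and a number $s$. It returns $\Psi_i\boldsymbol\alpha_i$ for the distribution $\alpha_{i,y}\propto\exp(-\mathbf w\cdot\boldsymbol\psi_{i,y}-sb_{i,y})$.

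A *linear-span algorithm* sees the data only through such calls, and chooses each $\mathbf w$ and its output in the span of earlier answers. Its choices may be adaptive and randomized. Batch EG, online EG and MSEG, started from uniform distributions, all belong to this class.

**Theorem 4** *Fix $R$ and $C$. There is an absolute constant $c>0$ for which the following statements hold, on max-margin problems with three labels.*

*(a) Let $1\le T\le n/256$. For every linear-span algorithm making $nT$ calls in any pattern, there is a problem on which its output satisfies*

$$C\,\mathbb E\|\mathbf z-\mathbf w^*\|^2\ge c\,n|A|_\infty/T^2 .$$

*(b) Let $m,T\ge1$ and $2mT\le n$. There are a problem and an order with $V(\Psi\boldsymbol\alpha^*)\le8JnmR^2$ on which every linear-span algorithm making $T$ cyclic passes has*

$$C\|\mathbf z-\mathbf w^*\|^2\ge c\,nm|A|_\infty/T^2 .$$

The proof is in App. C. By Eq. 1, these bounds also apply, up to a factor of two, to the dual error of any $\boldsymbol\alpha$ with $\mathbf w(\boldsymbol\alpha)$ in the span.

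Part (a) shows that, in this range, random access can improve the worst-case number of passes in Theorem 1 only by a factor $O(\sqrt{J(J+\log|\mathcal Y|)})$. Part (b) shows that the dependence on $V$ is correct up to logarithmic factors.

## 5. Structured Prediction with MSEG

Suppose that each label is a set of parts, with $\boldsymbol\phi(x,y)=\sum_{r\in y}\boldsymbol\phi(x,r)$ and $b_{i,y}=\sum_{r\in y}b_{i,r}$. Following Bartlett et al. (2004), we represent the dual variables as $\alpha_{i,y}\propto\exp\sum_{r\in y}\theta_{i,r}$. Step 2 preserves this form and becomes

$$\theta_{i,r}^{t+1}=\frac{\theta_{i,r}^t+\eta_t\big(\hat{\mathbf u}\cdot\boldsymbol\phi(x_i,r)-b_{i,r}\big)}{1+\tau\eta_t}.$$

The vector $\Psi_i\boldsymbol\alpha_i^{t+1}$ is computed from the part marginals and saved for the next visit. Each visit therefore needs one run of forward-backward for a sequence model, or of inside-outside for a projective dependency parser. One further run per example is needed for each new initialization. The output $\bar{\boldsymbol\alpha}^T$ is a mixture, and its marginals can be kept as running averages.

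The remaining work is $O(nd\log n)$ arithmetic operations per pass. The offsets and local weights occupy $O(nd)$ memory. They are generally dense, which is a real cost relative to ordinary EG when the features are sparse.

## 6. Related Work

EG is due to Kivinen and Warmuth (1997), and was applied to structured duals by Bartlett et al. (2004) and Globerson et al. (2007). The first two rows of Table 1 follow Collins et al. (2008), whose batch learning rate includes a factor of $n$ missing from the conference version. The third row is due to Zhang et al. (2010). The fourth follows, up to logarithms, from entropy smoothing and accelerated finite-sum methods (Shalev-Shwartz & Zhang, 2016; Allen-Zhu, 2017). Woodworth and Srebro (2016) prove the corresponding lower bounds on primal error for general convex sums, without a span assumption. Our lower bounds use similar chains.

Cyclic coordinate methods have convergence rates (Beck & Tetruashvili, 2013; Song & Diakonikolas, 2023), but these do not give the worst-case gain of random sampling. Ordinary cyclic coordinate descent can be much slower than its randomized version on a problem that is invariant under permutations (Sun & Ye, 2021). Shuffling alone does not repair it, which is why we change the algorithm.

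For a single shuffle, Shamir (2016) analyzes variance reduction for least squares. Malinovsky et al. (2021) and Huang et al. (2021) treat smooth sums, and the latter use an order-dependent norm. Their pass counts remain above those of accelerated random sampling. Mishchenko et al. (2020) bound the squared error of shuffled gradient descent by a term of order $\kappa\sigma^2/(n\mu^2T^2)$, where $\kappa$ is the condition number. Using resolvents, Theorem 2 replaces $\kappa$ by $\log^2n$ and drops smoothness. Lu et al. (2022) measure the quality of an order by prefix sums of gradients.

The closest work in technique concerns frugal resolvent splitting (Ryu, 2020; Malitsky & Tam, 2023; Bredies et al., 2024). These methods evaluate each resolvent once per pass and couple the results through a graph. Lemma 2 is an energy inequality of the same general kind. Our contribution is the multiscale coupling, which pays for the initial distance once per level and whose offset norm is nearly linear in $n$ for a random order.

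Three other ingredients are borrowed. The quantity $V$ is a discrete Haar version of the squared $H^{-1/2}$ norm (Oswald, 1998). The growing step sizes follow Chambolle and Pock (2011). Theorem 3(a) uses recursive regularization (Allen-Zhu, 2018).

## 7. Conclusion

We have shown that a deterministic EG algorithm, reading shuffled data in the same order in every pass, attains the optimal online rate for the max-margin dual up to logarithmic factors. The argument covers log-linear models and general monotone operators as well.

We have not obtained the guarantees of Theorem 3 from a single order, and we do not know whether the factor $\log n$ is necessary. The algorithm has not been tested experimentally. A version that preserves feature sparsity would be the natural next step toward large parsing tasks.

## References

Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.

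Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.

Bartlett, P., Collins, M., Taskar, B., & McAllester, D. (2004). Exponentiated gradient algorithms for large-margin structured classification. *NIPS*.

Beck, A., & Tetruashvili, L. (2013). On the convergence of block coordinate descent type methods. *SIAM J. Optimization*, 23.

Bredies, K., Chenchene, E., & Naldi, E. (2024). Graph and distributed extensions of the Douglas–Rachford method. *SIAM J. Optimization*, 34.

Chambolle, A., & Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Mathematical Imaging and Vision*, 40.

Collins, M., Globerson, A., Koo, T., Carreras, X., & Bartlett, P. (2008). Exponentiated gradient algorithms for conditional random fields and max-margin Markov networks. *JMLR*, 9.

Globerson, A., Koo, T., Carreras, X., & Collins, M. (2007). Exponentiated gradient algorithms for log-linear structured prediction. *ICML*.

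Huang, X., Yuan, K., Mao, X., & Yin, W. (2021). Improved analysis and rates for variance reduction under without-replacement sampling orders. arXiv:2104.12112.

Kivinen, J., & Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132.

Lafferty, J., McCallum, A., & Pereira, F. (2001). Conditional random fields: Probabilistic models for segmenting and labeling sequence data. *ICML*.

Lu, Y., Guo, W., & De Sa, C. (2022). GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*.

Malinovsky, G., Sailanbayev, A., & Richtárik, P. (2021). Random reshuffling with variance reduction: New analysis and better rates. arXiv:2104.09342.

Malitsky, Y., & Tam, M. (2023). Resolvent splitting for sums of monotone operators with minimal lifting. *Mathematical Programming*, 201.

Mishchenko, K., Khaled, A., & Richtárik, P. (2020). Random reshuffling: Simple analysis with vast improvements. *NeurIPS*.

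Oswald, P. (1998). Multilevel norms for $H^{-1/2}$. *Computing*, 61.

Ryu, E. (2020). Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Mathematical Programming*, 182.

Shalev-Shwartz, S., & Zhang, T. (2016). Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Mathematical Programming*, 155.

Shamir, O. (2016). Without-replacement sampling for stochastic gradient methods. *NIPS*.

Song, C., & Diakonikolas, J. (2023). Cyclic coordinate dual averaging with extrapolation. *SIAM J. Optimization*, 33.

Sun, R., & Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185.

Taskar, B., Guestrin, C., & Koller, D. (2003). Max-margin Markov networks. *NIPS*.

Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NIPS*.

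Zhang, X., Saha, A., & Vishwanathan, S. V. N. (2010). Faster rates for training max-margin Markov networks. arXiv:1003.1354.

## A. Proof of Lemma 2

Fix a pass $t$, and drop the superscript on $\mathbf u$ and $\mathbf g$. Let $\mathbf r_{j,i}$ be the value of $\mathbf r_j$ used in Step 1 for example $i$, and let $\mathbf r_j$ be its value at the end of the pass. Steps 1 and 3 give

$$\mathbf g_i-\mathbf v_i=(\mathbf v_i^t-\mathbf v_i)+\frac Cn\mathbf u_i+c_t\sum_j\omega_{i,j}(\mathbf u_i-\mathbf r_{j,i}).$$

We take the inner product with $\mathbf u_i-\mathbf w$, sum over $i$, and treat the three terms on the right in turn. Write

$$W=\sum_j2^{-j}\|H_j\mathbf u\|^2,\qquad V_t=V(\mathbf v^t-\mathbf v).$$

*Offsets.* The sequence $\mathbf v^t-\mathbf v$ sums to zero, so $\sum_jH_j$ fixes it. Expanding the offset update gives

$$V_{t+1}=V_t+4c_t\sum_i(\mathbf v_i^t-\mathbf v_i)\cdot\mathbf u_i+4c_t^2W .$$

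Hence

$$\sum_i(\mathbf v_i^t-\mathbf v_i)\cdot(\mathbf u_i-\mathbf w)=\frac{V_{t+1}-V_t}{4c_t}-c_tW.\tag{5}$$

*Regularizer.* By Jensen's inequality,

$$\frac Cn\sum_i\mathbf u_i\cdot(\mathbf u_i-\mathbf w)\ge\frac C2\big(\|\bar{\mathbf u}\|^2-\|\mathbf w\|^2+\|\bar{\mathbf u}-\mathbf w\|^2\big).\tag{6}$$

*Block means.* Consider a level-$j$ block $B$ on which $\mathbf u$ has mean $\mathbf m$. The vector $\mathbf r_{j,i}$ has the same value $\mathbf r$ for all $i\in B$, and

$$\frac1{|B|}\sum_{i\in B}(\mathbf u_i-\mathbf r)\cdot(\mathbf u_i-\mathbf w)=\frac1{|B|}\sum_{i\in B}\|\mathbf u_i-\mathbf m\|^2+(\mathbf m-\mathbf r)\cdot(\mathbf m-\mathbf w).$$

The last product is at least $\frac12\|\mathbf m-\mathbf w\|^2-\frac12\|\mathbf r-\mathbf w\|^2$. The next block at this level uses $\mathbf m$ in place of $\mathbf r$, so these differences telescope.

Since $|B|\le2^j$, the first terms on the right sum over the level to at least $2^{-j}\|(I-\Pi_j)\mathbf u\|^2\ge2^{-j}\|H_j\mathbf u\|^2$. Summing over levels gives

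$$c_t\sum_{i,j}\omega_{i,j}(\mathbf u_i-\mathbf r_{j,i})\cdot(\mathbf u_i-\mathbf w)\ge c_tW+\frac{c_t}2\sum_j\|\mathbf r_j-\mathbf w\|^2-\frac{Jc_t}2\|\mathbf z^t-\mathbf w\|^2.\tag{7}$$

When Eqs. 5–7 are added, the terms in $W$ cancel. The definition of $\mathbf z^{t+1}$ and convexity also give

$$c_t\sum_j\|\mathbf r_j-\mathbf w\|^2+C\|\bar{\mathbf u}-\mathbf w\|^2\ge(Jc_t+C)\|\mathbf z^{t+1}-\mathbf w\|^2.$$

The bracket in Lemma 2 is therefore at most

$$\frac{Jc_t}2\|\mathbf z^t-\mathbf w\|^2-\frac{Jc_t+C}2\|\mathbf z^{t+1}-\mathbf w\|^2+\frac{V_t-V_{t+1}}{4c_t}.$$

Multiply by $t$, and use

$$tJc_t=\frac{Ct^2}3,\qquad t(Jc_t+C)\ge\frac{C(t+1)^2}3,\qquad\frac t{4c_t}=\frac{3J}{4C}.$$

Summing over $t$ proves the lemma. □

## B. Proof of Theorem 3

**Part (a).** Let $P_0=P$ and $C_s=2^sC$. For $s\ge1$, define

$$P_s(\mathbf w)=P_{s-1}(\mathbf w)+\frac{C_{s-1}}2\|\mathbf w-\mathbf z_{s-1}\|^2,$$

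where $\mathbf z_{s-1}$ is the output of the preceding stage. Let $\mathbf w_s^*$ minimize $P_s$. After a translation of $\mathbf w$, and up to an additive constant, $P_s$ has the form in Section 2, with constant $C_s$, the same features and a different $b$.

Stage $s=0,\ldots,S$ shuffles the data and runs MSEG on $P_s$ for $T_s=\max\{2,\lceil2^{-s/4}T\rceil\}$ passes. It starts from uniform distributions, zero offsets and the point $\mathbf z_{s-1}$, where $\mathbf z_{-1}=0$. The total number of passes is at most $7T+2(S+1)$.

The inequalities $P_s(\mathbf w_s^*)\le P_s(\mathbf w_{s-1}^*)$ and $P_{s-1}(\mathbf w_s^*)\ge P_{s-1}(\mathbf w_{s-1}^*)$ imply

$$\|\mathbf w_s^*-\mathbf z_{s-1}\|\le\|\mathbf w_{s-1}^*-\mathbf z_{s-1}\|,\qquad \min P_s\le\min P_{s-1}+\frac{C_{s-1}}2\|\mathbf w_{s-1}^*-\mathbf z_{s-1}\|^2.\tag{8}$$

Define

$$G=9nR^2J(J+4\log|\mathcal Y|),\qquad B=C\|\mathbf w^*\|^2+G/C,\qquad\delta_s=C_s\,\mathbb E\|\mathbf z_s-\mathbf w_s^*\|^2 .$$

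The shuffle in stage $s$ is independent of $P_s$. Thus Eq. 4, Lemma 1 and Eq. 8 give $\delta_0\le B/T^2$ and, for $s\ge1$,

$$\delta_s\le\frac{2\delta_{s-1}+G/C_s}{(T_s+1)^2}\le\frac29\delta_{s-1}+2^{-s/2}\frac B{T^2}.$$

By induction, $\delta_s\le2^{1-s/2}B/T^2$.

The sum of the losses is $nR$-Lipschitz. By optimality, the gradient of the quadratic part of $P_S$ at $\mathbf w_S^*$ also has norm at most $nR$. Hence

$$P(\mathbf z_S)\le P_S(\mathbf z_S)\le\min P_S+2nR\|\mathbf z_S-\mathbf w_S^*\|+\frac{C_S}2\|\mathbf z_S-\mathbf w_S^*\|^2.$$

Taking expectations and using Eq. 8 gives

$$\mathbb E\,P(\mathbf z_S)-P(\mathbf w^*)\le\frac12\sum_{s=0}^S\delta_s+2nR\sqrt{\delta_S/C_S}.$$

The first term is at most $4B/T^2$. The second is at most $B/T^2$, because $2^S\ge nT^2$ and $B\ge8n|A|_\infty$.

**Part (b).** Let $T=\lceil6J\sqrt{|A|_\infty}\rceil$. Each stage receives a pair $(\mathbf z,\boldsymbol\alpha)$, initially zero and uniform. It shuffles the data and runs MSEG for $T$ passes from this pair, with offsets $\mathbf v_i^1=\Psi_i\boldsymbol\alpha_i-\mathbf w(\boldsymbol\alpha)/n$. It returns $\mathbf z'=\mathbf z^{T+1}$ and

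$$\alpha'_{i,y}\propto\prod_{t=1}^T(\alpha_{i,y}^{t+1})^{\lambda_t},\qquad\lambda_t=\frac{2t}{T(T+1)}.$$

In the representation of Section 5, this averages the parameters $\theta$.

The normalizing constants are at most one, by the inequality of arithmetic and geometric means. Hence $D[\boldsymbol\alpha^*\|\boldsymbol\alpha']\le\sum_t\lambda_tD[\boldsymbol\alpha^*\|\boldsymbol\alpha^{t+1}]$. Conditionally on the earlier stages, Lemma 1 and Eq. 2 give

$$\mathbb E\,V(\Psi\boldsymbol\alpha^*-\mathbf v^1)\le4JR^2D[\boldsymbol\alpha^*\|\boldsymbol\alpha].$$

Let $\Phi=D[\boldsymbol\alpha^*\|\boldsymbol\alpha]+\frac C3\|\mathbf z-\mathbf w^*\|^2$, and define $\Phi'$ in the same way from $(\mathbf z',\boldsymbol\alpha')$. Eq. 3 at the saddle point, with $\tau=1$, yields

$$\frac{T(T+1)}2\,\mathbb E\,\Phi'\le\frac C6\|\mathbf z-\mathbf w^*\|^2+9J^2|A|_\infty D[\boldsymbol\alpha^*\|\boldsymbol\alpha]\le\max\{\tfrac12,\,9J^2|A|_\infty\}\,\Phi.$$

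By the choice of $T$, we have $\mathbb E\,\Phi'\le\Phi/2$. Initially $\Phi\le n\log|\mathcal Y|+C\|\mathbf w^*\|^2$. Finally, $P$ is $(C+nR^2)$-smooth, so $P(\mathbf z)-P(\mathbf w^*)\le\frac32(1+n|A|_\infty)\Phi$. □

## C. Proof of Theorem 4

Let $\rho=R/\sqrt2$. A *chain* uses $N$ coordinates $\mathbf e_1,\ldots,\mathbf e_N$ and has $N$ links, each of which is an example with three labels. The correct label has $\boldsymbol\psi=0$ and loss zero. The two other labels have a common loss $\Lambda$. In link 1, both have $\boldsymbol\psi=\rho\mathbf e_1$. In link $k\ge2$, they have $\boldsymbol\psi=\pm\rho(\mathbf e_k-\mathbf e_{k-1})$.

We repeat each link $m$ times and use $K=\lfloor n/(mN)\rfloor\ge n/(2mN)$ chains on disjoint coordinates. Any remaining examples have zero features. Up to a constant, a chain contributes

$$m\max\{0,\Lambda-\rho w_1\}+m\rho\sum_{k=2}^N|w_k-w_{k-1}|+\frac C2\sum_{k=1}^Nw_k^2$$

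to the primal objective.

Take $\Lambda>m\rho^2/(CN)$. The minimizer then has $w_k^*=m\rho/(CN)$ for every $k$. Indeed, the optimality conditions hold when each copy of link $k$ has

$$\Psi_i\boldsymbol\alpha_i^*=\rho\,\frac{N-k+1}N(\mathbf e_k-\mathbf e_{k-1}),\qquad\mathbf e_0=0 .$$

The *progress* $q$ of a chain starts at zero and increases by one whenever link $q+1$ is called. By symmetry, link $k\ge2$ returns zero if $w_{k-1}=w_k=0$. By induction, all answers from a chain are supported on its first $q$ coordinates. A chain with $q\le N/2$ therefore contributes at least

$$\frac{m^2|A|_\infty}{4N}\tag{9}$$

to $C\|\mathbf z-\mathbf w^*\|^2$.

**Part (a).** Take $m=1$ and $N=256T$. Give each chain its own pool of $N$ examples, and assign its links to the pool by an independent uniform permutation. Tell the algorithm whenever it calls the next link of a chain, which can only help it.

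A call to an identified link reveals nothing new. A call to a later link reveals only that it is not the next one. Hence the number $X_k$ of distinct unidentified examples tried in finding link $k$ is uniform on $\{1,\ldots,N-k+1\}$, whatever the previous history. We may draw these numbers independently in advance.

Call a chain *cheap* if $\sum_{k\le N/2}X_k\le N^2/32$. In a cheap chain, at least $N/4$ of these variables are at most $N/8$. Each has this property with probability at most $1/4$. By Markov's inequality, a chain is cheap with probability at most $1/2$.

With $nT$ calls, at most $32nT/N^2\le K/4$ of the other chains can reach progress $N/2$. In expectation, at least $K/4$ chains therefore remain below that progress. Eq. 9 gives

$$C\,\mathbb E\|\mathbf z-\mathbf w^*\|^2\ge\frac{n|A|_\infty}{32N^2}.$$

Some fixed assignment attains at least this average.

**Part (b).** Take $N=2T$. List the links of each chain in decreasing order, with the copies of a link adjacent. Each pass then increases the progress of a chain by at most one. Eq. 9 gives

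$$C\|\mathbf z-\mathbf w^*\|^2\ge\frac{nm|A|_\infty}{32T^2}.$$

It remains to bound $V(\mathbf g)$ for $\mathbf g=\Psi\boldsymbol\alpha^*$. Each coordinate is nonzero in at most $2m$ of the vectors $\mathbf g_i$. By the Cauchy–Schwarz inequality, $\|\sum_{i\in B}\mathbf g_i\|^2\le2m|B|R^2$ for every block $B$. There are at most $2n/2^{j-1}$ blocks at level $j-1$, so

$$2^j\|H_j\mathbf g\|^2\le2^j\|\Pi_{j-1}\mathbf g\|^2\le8nmR^2 .$$

Summing over $j$ completes the proof. □
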